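\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{\LARGE\bf Completing Coherent Matrices with a Dictionary\\ at the Sharp Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Liu and Li~\cite{LL} showed that Low-Rank Factor Decomposition (LRFD) completes an $m\times n$ matrix $L_0$ of rank $r$, however coherent its row space, given a dictionary $A$ of small rank $r_A$ that spans its columns. Their analysis and its later refinements need so many observations that the dictionary alone determines every column. We show that this is unnecessary and identify what is necessary. With an orthonormalized dictionary, the sharp threshold for immunity to row-space coherence is, in the sparse regime,
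\[
\max\{\mu_1(L_0)\,r\log(nr),\ \mu_1(A)\,r_A\log(rr_A)\}
\]
random entries per column, where $\mu_1$ denotes column-space coherence. The leading constant is exactly one. Under mild conditions on the parameters, even the worst-case \emph{failure probability} of LRFD is within a numerical factor of the best achievable by any method. For dictionaries of high rank, we also determine the optimal order of the sampling rate at every level of row-space coherence.

\section{Introduction}
In tasks such as motion analysis, the columns of an incomplete data matrix are often spread unevenly over their subspace. The row space is then coherent, and the guarantees of Cand\`es and Recht~\cite{CR} for nuclear norm minimization do not apply. Prior knowledge of a larger subspace containing the data can compensate, which leads to the following question.

\begin{problem}[Completion with a Dictionary]\label{pb}
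Let $L_0\in\mathbb{R}^{m\times n}$ be a fixed matrix of rank $r\ge1$ whose columns lie in the range of a fixed, known matrix $A$ of rank $r_A$. Each entry is observed independently with probability $\rho\in(0,1)$, and $\Omega$ is the set of observed positions. How small can $\rho$ be if $L_0$ is to be recovered exactly?
\end{problem}

For this problem Liu and Li~\cite{LL} proposed the LRFD program
\begin{equation}\label{lrfd}
\min_Z\|Z\|_*\quad\text{s.t.}\quad\cP_\Omega(L_0-AZ)=0 .
\end{equation}
We say that LRFD \emph{succeeds} if $A^+L_0$ is its unique minimizer. Write $n_1=\max(m,n)$ and $n_2=\min(m,n)$. Their main theorem gives success with probability at least $1-n_1^{-10}$ when $\rho^2\ge c\,\mu_1(A)r_A\log n_1/n_2$. The row-space coherence $\mu_2(L_0)$ does not appear.

Later work falls into three groups. First, LRFD succeeds whenever, in every column, the observed rows of $A$ have rank $r_A$. This is the \emph{isomeric} condition of~\cite{LLYW}, and it holds with about $\mu_1(A)r_A\log(nr_A)$ entries per column. To our knowledge this is the best existing guarantee for \eqref{lrfd} that is free of $\mu_2(L_0)$. Second, Xu, Jin and Zhou~\cite{XJZ} and Chen~\cite{Chen} study completion with known subspaces on both sides; see~\cite{YM} for noise and inexact subspaces. The bounds of~\cite{XJZ,Chen} carry two logarithms and require both singular spaces of $L_0$ to be incoherent. Third, for completion without a dictionary, Hariri~\cite{Har} and Yan et al.~\cite{Yan} recently removed the last extra logarithm from~\cite{Chen,DC}. For square matrices they need $O(\max(\mu_1,\mu_2)\,r\log n)$ entries per column.

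The first group makes no use of the low rank of $L_0$, and the other two pay in full for $\mu_2(L_0)$. This paper uses the dictionary and the low rank together. Its contributions are as follows.
\begin{itemize}
\item We bound the failure probability of LRFD for every dictionary, with no assumption on $\mu_2(L_0)$ (Theorem~\ref{th:free}). In the resulting sample size, $\log n$ multiplies the rank of the data and no longer the rank of the dictionary.
\item We show that $\mu_2(L_0)$ enters the sampling rate only after multiplication by $\mu_1(A)r_A/m$ (Theorem~\ref{th:gen}). Thus a dictionary helps even when its rank far exceeds the number of observations per column.
\item We prove a lower bound for all methods (Theorem~\ref{th:low}). It matches the first result at the level of failure probabilities and the second at the level of rates.
\end{itemize}

\section{Summary of Main Notations}
Let $L_0=U_0\Sigma_0V_0^T$ and $A=U_A\Sigma_AV_A^T$ be skinny SVDs. An orthonormal matrix also stands for its range, so $U_0\subset U_A$ throughout. Put
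\[
P_0=U_0U_0^T,\qquad P_A=U_AU_A^T,\qquad P_C=P_A-P_0,\qquad P_V=V_0V_0^T .
\]
The coherence parameters are $\mu_1(L_0)=\frac mr\max_i[P_0]_{ii}$, $\mu_2(L_0)=\frac nr\max_j[P_V]_{jj}$ and $\mu_1(A)=\frac m{r_A}\max_i[P_A]_{ii}$. The letters $u,a,v$ denote any numbers with $u\le a\le1$, $v\le1$ and
\begin{equation}\label{class}
\frac{\mu_1(L_0)r}{m}\le u,\qquad\frac{\mu_1(A)r_A}{m}\le a,\qquad\frac{\mu_2(L_0)r}{n}\le v .
\end{equation}
Equality in all three is always allowed, and $v=1$ places no restriction on the row space. We write $\chi=\|A\|\|A^+\|$ and $\lambda=-\log(1-\rho)$. Note that $\lambda\ge\rho$, and $\lambda\sim\rho$ as $\rho\to0$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Linear maps on matrices are calligraphic, with identity $\cI$ and Hilbert--Schmidt norm $\|\cdot\|_{HS}$. The map $\cP_\Omega$ sets the entries outside $\Omega$ to zero, and $E_{ij}=e_ie_j^T$. A \emph{mask of rate} $p$ contains each position independently with probability $p$. The constant $c$ is numerical, and $c_\varepsilon$ depends only on $\varepsilon$. Both may change between occurrences.

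\section{Analysis, Theory and Algorithm}
We address three questions in turn: the cost of avoiding $\mu_2$, the value of a high-rank dictionary, and whether another method could do better.

\subsection{How Many Entries Does It Take to Avoid $\mu_2$?}
Call a column \emph{ambiguous} if some nonzero vector of $U_A$ vanishes on its observed positions. The analyses in~\cite{LL,LLYW} exclude such columns. However, the leverage scores $[P_V]_{jj}$ sum to $r$, whatever the value of $\mu_2(L_0)$. So if each column is ambiguous with probability well below $1/r$, the ambiguous columns carry little leverage, although there may be many of them. The nuclear norm then repairs them, unless their unobserved directions lie too close to $U_0$. The next theorem quantifies both effects. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Arbitrary Row Space]\label{th:free}
For every dictionary $A$ with $U_0\subset U_A$,
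\begin{equation}\label{main}
\Prob(\text{LRFD fails})\le c\Big[nr\,(1-\rho)^{1/u}+\beta\chi^2\,rr_A\,(1-\rho)^{1/a}\Big],
\end{equation}
where $\beta=1$ if $a\ge2u$, and $\beta=(1+\lambda/a)^2$ otherwise. The failure probability is also at most $nr_A(1-\rho)^{1/a}$.
\end{theorem}

The last sentence is the isomeric bound. It already implies the main theorem of~\cite{LL}, whose hypothesis gives $\rho\ge\rho^2\ge c\,a\log n_1$. The new content is \eqref{main}. For $\chi=1$ and $\mu_1(A)r_A\ge2\mu_1(L_0)r$, it gives success with probability at least $1-\eta$ as soon as
\[
\rho m\ \ge\ \max\Big\{\mu_1(L_0)\,r\log\frac{c\,nr}{\eta},\ \ \mu_1(A)\,r_A\log\frac{c\,rr_A}{\eta}\Big\}.
\]
No constant stands outside the logarithms. The proof uses only the law of each single column of $\Omega$, so the theorem also holds under arbitrary dependence between columns.

\subsection{What If the Dictionary Is Not Low-Rank?}
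When $\rho m<r_A$, a typical column is ambiguous and Theorem~\ref{th:free} says nothing. The dictionary still weakens the effect of $\mu_2(L_0)$ by the factor $a$.

\begin{theorem}[Arbitrary Dictionary Rank]\label{th:gen}
Suppose that $U_0\subset U_A$ and $\chi=1$. Let $0<\varepsilon\le1$ and $0<\eta\le1/2$. If
\[
\rho\ \ge\ (1+\varepsilon)\,u\log n+c_\varepsilon\,(u+av)\log(r_A/\eta),
\]
then LRFD succeeds with probability at least $1-\eta$.
\end{theorem}

Taking $A=I$ recovers the rates of~\cite{Har,Yan} by a different proof. For $r_A\le n$, the condition holds once $\rho$ exceeds a numerical multiple of
\begin{equation}\label{rate}
u\log(n/\eta)+av\log(r_A/\eta).
\end{equation}

\subsection{Can Any Method Do Better?}
\begin{theorem}[Lower Bound]\label{th:low}
Suppose that $r_A\ge2r$, $r\lceil1/u\rceil+(r_A-r)\lceil1/a\rceil\le m$ and $2r\lceil1/v\rceil\le n$. Put
\[
\Psi=nr\,(1-\rho)^{\lceil1/u\rceil}+rr_A\,(1-\rho)^{\lceil1/a\rceil\lceil1/v\rceil}.
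\]
There is a dictionary $A$ with $r_A$ orthonormal columns such that every estimator, possibly randomized, fails with probability at least $1-e^{-\Psi/8}$ on some rank-$r$ matrix $L_0$ satisfying $U_0\subset U_A$ and \eqref{class}.
\end{theorem}

The second and third hypotheses hold whenever $u\ge4r/m$, $a\ge4r_A/m$ and $v\ge4r/n$. Under the hypotheses of Theorem~\ref{th:low}, we obtain three consequences for LRFD with $\chi=1$.
\begin{itemize}
\item \emph{Optimal failure probability.} Let $v=1$ and $a\ge2u$, with $1/u$ and $1/a$ integers. The right side of \eqref{main} is then $c\Psi$. For every $\rho$, the minimax failure probability therefore has order $\min(1,\Psi)$, and LRFD attains it.
\item \emph{Sharp threshold.} Let $v=1$, $a\to0$ and $n,r_A\to\infty$. Put
\[
\lambda^*=\max\{u\log(nr),\ a\log(rr_A)\}
\]
and fix $\varepsilon>0$. If $\lambda\ge(1+\varepsilon)\lambda^*$, the bound \eqref{main} tends to zero for either value of $\beta$. If $\lambda\le(1-\varepsilon)\lambda^*$, then $\Psi\to\infty$, and the worst-case failure probability of every method tends to one.
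\item \emph{Optimal rate for every $\mu_2$.} Failure probability $\eta\le1/100$ forces $\Psi\le9\eta$. Hence $\lambda\ge\frac u4\log(n/\eta)$ and $\lambda\ge\frac{av}8\log(r_A/\eta)$. For $r_A\le n$, the optimal order of $\rho$ is therefore \eqref{rate}, capped at one.
\end{itemize}

\subsection{An Algorithm for Problem~\ref{pb}}
Replacing $A$ by $U_A$ makes $\chi=1$ and preserves the range, rank and coherence of the dictionary. The following parameter-free procedure thus attains the optimal guarantees above for any given dictionary:
(1) compute $U_A$ by SVD;
(2) solve \eqref{lrfd} with dictionary $U_A$ to get $Z^*$;
(3) output $U_AZ^*$.

\section{Comparisons on Two Examples}
Table~\ref{tb} evaluates the sufficient conditions for $m=n$ when $r$, $\mu_1(L_0)$ and $\mu_1(A)$ are bounded. In Example~1 the row space is arbitrary and $r_A\asymp\log n/\log\log n$. In Example~2, $r_A\asymp\mu_2(L_0)\asymp\sqrt n$.

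\begin{table}[h!]
\caption{Order of the number of entries per column sufficient for success probability $0.99$.}\label{tb}
\begin{center}
\begin{tabular}{|l|cc|}\hline
&Example 1&Example 2\\\hline
Liu and Li~\cite{LL}&$\sqrt{n/\log\log n}\,\log n$&$n^{3/4}\sqrt{\log n}$\\
Isomeric bound~\cite{LLYW}&$\log^2n/\log\log n$&$\sqrt n\log n$\\
No dictionary~\cite{Har,Yan}&$n$&$\sqrt n\log n$\\
Theorems~\ref{th:free} and~\ref{th:gen}&$\log n$&$\log n$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion and Future Work}
Completion with a dictionary has two separate costs. Every column must be located within the true subspace, and the true subspace must be located within the dictionary. Only the first cost involves $\log n$, and LRFD pays no more than any method must.

We have not determined the sharp constant of the second term in Theorem~\ref{th:gen}, nor whether the factor $\beta$ is needed when $a<2u$. Noisy observations, and dictionaries learnt from the same entries that are used for completion, are also outside the present results.

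\section{Mathematical Proofs}\label{sec:proofs}
Two elementary facts serve both upper bounds. First, for a matrix $M$ with SVD $U\Sigma V^T$, the subdifferential of the nuclear norm gives (see~\cite{CR})
\begin{equation}\label{sub}
\|M+\Delta\|_*\ge\|M\|_*+\langle UV^T,\Delta\rangle+\|(I-UU^T)\Delta(I-VV^T)\|_* .
\end{equation}
Second, if $Z$ is feasible for \eqref{lrfd}, so is $A^+AZ$. Its singular values are at most those of $Z$, and its Frobenius norm is smaller unless $A^+AZ=Z$. Hence it suffices to compare $A^+L_0$ with feasible matrices whose columns lie in $V_A$.

\subsection{Proof of Theorem~\ref{th:free}}
For each column $j$, put $v_j=[P_V]_{jj}$ and
\[
\cN_j=\{x\in U_A:\ x_i=0\text{ whenever }(i,j)\in\Omega\},\qquad
\kappa_j=\sup_{0\ne x\in\cN_j}\frac{\|x\|_2^2}{\|P_Cx\|_2^2}.
\]
We set $\kappa_j=0$ if $\cN_j=\{0\}$. Otherwise $\kappa_j\in[1,\infty]$. The first lemma is deterministic.

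\begin{lemma}\label{l:det}
If every $\kappa_j$ is finite and $\chi^2\sum_jv_j\kappa_j<1$, then LRFD succeeds.
\end{lemma}
\begin{proof}
Let $U\Sigma V^T$ be the SVD of $A^+L_0$. Then $VV^T=P_V$, and the columns of $AU$ lie in $U_0$. Consider a feasible $A^+L_0+\Delta$ with $\Delta\ne0$ and columns $\Delta_j\in V_A$. Feasibility means $A\Delta_j\in\cN_j$. Put
\[
B=\{j:\Delta_j\ne0\},\qquad s=\sum_{j\in B}v_j,\qquad \Delta'=(I-UU^T)\Delta .
\]
For $j\in B$ we have $\kappa_j\ge1$, so $s<1$. Since $P_CA\Delta_j=P_CA\Delta_j'$,
\[
\|\Delta_j\|_2^2\le\|A^+\|^2\|A\Delta_j\|_2^2\le\|A^+\|^2\kappa_j\|P_CA\Delta'_j\|_2^2\le\chi^2\kappa_j\|\Delta_j'\|_2^2 .
\]
Thus $\Delta'\neq0$, and $\|U^T\Delta_j\|_2^2\le(\chi^2\kappa_j-1)\|\Delta'_j\|_2^2$ for $j\in B$. By Cauchy--Schwarz,
\[
|\langle UV^T,\Delta\rangle|\le\Big(\sum_{j\in B}v_j(\chi^2\kappa_j-1)\Big)^{1/2}\|\Delta'\|_F<\sqrt{1-s}\,\|\Delta'\|_F .
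\]
The columns of $\Delta'$ outside $B$ vanish, so $\|\Delta'V\|_F^2\le s\|\Delta'\|_F^2$. Hence
\[
\|\Delta'(I-VV^T)\|_*\ge\|\Delta'(I-VV^T)\|_F\ge\sqrt{1-s}\,\|\Delta'\|_F .
\]
By \eqref{sub}, the objective strictly increases.
\end{proof}

All the $\kappa_j$ have the same law. Let $\kappa$ be a variable with this law. The first estimate below is of a type familiar from random sampling in matroids~\cite{Kar,CCV}. The second controls the angle between $\cN_j$ and $U_0$, with an exponent that can be brought arbitrarily close to $\lambda/u$.

\begin{lemma}\label{l:tail}
We have $\Prob(\kappa>0)\le r_Ae^{-\lambda/a}$. Moreover, for $t\ge2$ and $0<\delta\le1$,
\[
\Prob(\kappa>t)\le4r\exp\Big(-\frac{\lambda}{(1+2\delta)(u+a/(\delta t))}\Big).
\]
\end{lemma}
\begin{proof}
Give each row an independent Poisson clock of rate one. Start from $\cN=U_A$, and replace $\cN$ by $\cN\cap e_i^\perp$ when clock $i$ rings. This is a finite Markov chain, and at time $\lambda$ it has the law of $\cN_j$. Suppose that a function $\phi\ge0$ satisfies
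\begin{equation}\label{drift}
\sum_i\big[\phi(\cN)-\phi(\cN\cap e_i^\perp)\big]\ge\gamma\,\phi(\cN)\quad\text{for all subspaces }\cN\subset U_A .
\end{equation}
Then the time derivative of $\E\phi$ is at most $-\gamma\E\phi$, so $\E\phi(\cN_j)\le e^{-\gamma\lambda}\phi(U_A)$.

Take first $\phi=\dim$. The left side of \eqref{drift} counts the nonzero diagonal entries of the projector onto $\cN$. These entries are at most $a$ and sum to $\dim\cN$. So $\gamma=1/a$ is admissible, and Markov's inequality gives the first claim.

For the second claim, put $\sigma=\delta t$, $\ell=u+a/\sigma$ and $g=1/(1+2\delta)$. Equip $U_A$ with the inner product $\langle x,y\rangle_\sigma=x^Ty+\sigma x^TP_Cy$. For $x\in U_A$,
\[
|x_i|\le\sqrt u\,\|P_0x\|_2+\sqrt a\,\|P_Cx\|_2\le\sqrt\ell\,\|x\|_\sigma .
\]
Given $\cN$, let $z_i\in\cN$ represent the functional $x\mapsto x_i$ on $\cN$ in this inner product. Then $\|z_i\|_\sigma^2\le\ell$. The operator $G_\cN=\sum_i\langle z_i,\cdot\rangle_\sigma z_i$ is self-adjoint on $(\cN,\langle\cdot,\cdot\rangle_\sigma)$ and has quadratic form $\|x\|_2^2$. Let $K$ be the positive part of $G_\cN-gI$, and define $\phi(\cN)=\tr K$.

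The space $\cN'=\cN\cap e_i^\perp$ is the $\sigma$-orthogonal complement of $z_i$ in $\cN$, and $G_{\cN'}$ is the compression of $G_\cN$ to it. So $G_{\cN'}-gI$ is dominated by the compression of $K$, which is positive semidefinite. Therefore $\phi(\cN')$ is at most the trace of that compression, and
\[
\phi(\cN')\le\tr K-\langle z_i,Kz_i\rangle_\sigma/\ell .
\]
Summing over $i$ and using $\tr(KG_\cN)\ge g\tr K$ proves \eqref{drift} with $\gamma=g/\ell$.

The operator $G_{U_A}$ has eigenvalue $1$ on $U_0$, and eigenvalue $1/(1+\sigma)\le g$ on its complement. Hence $\phi(U_A)=r(1-g)=2\delta gr$. If $\kappa_j>t$, some $x\in\cN_j$ has $\|x\|_2^2/\|x\|_\sigma^2>1/(1+\delta)$, so
\[
\phi(\cN_j)\ge\frac1{1+\delta}-g\ge\frac{\delta g}2 .
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Read $\min(1,\chi^2v_j\kappa_j)$ as $1$ when $\kappa_j=\infty$, even if $v_j=0$. By Lemma~\ref{l:det}, failure implies that these quantities sum to at least one. Their expectations are values of a single concave function of $v_j$, and $\sum_jv_j=r$. The inequalities of Markov and Jensen give
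\begin{equation}\label{int}
\Prob(\text{failure})\le n\,\E\min\Big(1,\frac{\chi^2r\kappa}n\Big)=\chi^2r\int_0^{n/(\chi^2r)}\Prob(\kappa>t)\,dt .
\end{equation}
This is at most $n\Prob(\kappa>0)\le nr_Ae^{-\lambda/a}$, which proves the last claim of the theorem.

Write $x=\lambda/u$ and $y=\lambda/a\le x$. We may assume $y\ge1$, since otherwise \eqref{main} is trivial. For any $z\in[y,x]$, Lemma~\ref{l:tail} gives
\begin{equation}\label{tz}
\Prob(\kappa>t)\le4r\exp\Big(-\frac{z}{(1+2\delta)(1+z/(\delta ty))}\Big).
\end{equation}
For $t\ge t_0:=10^5y^2$, choose $z=\min(x,y+2\log t)$ and $\delta=1/z$. Then $z^3/y\le4y^2+32\log^3t\le t$. The fraction in \eqref{tz} is therefore at least $z/((1+2/z)(1+1/z))\ge z-3$, and
\[
\Prob(\kappa>t)\le4e^3r\,(e^{-x}+t^{-2}e^{-y}).
\]
So the range $t\ge t_0$ contributes at most $4e^3(nre^{-x}+\chi^2r^2e^{-y})$ to \eqref{int}.

The range $t\le t_0$ contributes at most $\chi^2r\,t_0r_Ae^{-y}$. This proves \eqref{main} when $a<2u$. When $a\ge2u$, apply \eqref{tz} with $z=2y$ and $\delta=1/20$. For $t\ge400$ it gives $\Prob(\kappa>t)\le4re^{-3y/2}$. Hence
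\[
\int_0^{t_0}\Prob(\kappa>t)\,dt\le400r_Ae^{-y}+4\cdot10^5ry^2e^{-3y/2}\le c\,r_Ae^{-y},
\]
which proves \eqref{main} with $\beta=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gen}}
Define the orthogonal projections
\[
\cP_AM=P_AM,\qquad \cP_1M=P_0M,\qquad \cP_2M=P_CMP_V,\qquad \cP_T=\cP_1+\cP_2 .
\]
Put $\tau=u+av\le2a$, so that $\|\cP_TE_{ij}\|_F^2\le\tau$. Put $q=\log(10r_A/\eta)$.

We build a dual certificate by a variant of the golfing scheme of Gross~\cite{Gro}, tracking row, column and entry norms as in~\cite{Chen}. Each round uses a mask of rate only $O_\varepsilon(\tau)$, which is too small for these norms to contract with high probability. We therefore clip the residual and carry the unused part forward, in the spirit of error feedback in optimization~\cite{SCJ}. As in~\cite{Yan}, a least-squares correction makes the certificate exact. Ours has two stages, which keeps the two logarithms apart.

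\paragraph{Weights and groups.}
Define symmetric nonnegative matrices
\[
Q_{ik}=\frac{[P_0]_{ik}^2}{2u}+\frac{[P_C]_{ik}^2}{2a},\qquad
Q'_{jl}=\frac{\mathbf 1_{j=l}}2+\frac{[P_V]_{jl}^2}{2v}.
\]
Their row sums are at most one, and $Q_{ik}\le a$. Since $[\cP_TE_{kl}]_{ij}=[P_0]_{ik}\mathbf 1_{j=l}+[P_C]_{ik}[P_V]_{jl}$,
\begin{equation}\label{ker}
[\cP_TE_{kl}]_{ij}^2\le\min\{\tau^2,\ 8\tau Q_{ik}Q'_{jl}\}.
\end{equation}
Let $\alpha_i=\max([P_A]_{ii},r_A/m)$ and $w=\sum_{k\ge0}2^{-k-1}Q^k\alpha$. Then
\[
0<w_i\le a,\qquad[P_A]_{ii}\le2w_i,\qquad\sum_iw_i\le2r_A,\qquad Qw\le2w .
\]
Write $\|M\|_w^2=\sum_{ij}w_iM_{ij}^2$. A \emph{group} $g$ is a single position, a row or a column, so each position lies in three groups. Set $\theta_g=w_i\tau/a$ for position $(i,j)$, $\theta_g=w_i$ for row $i$, and $\theta_g=1$ for a column. With $\varphi(s)=\cosh s-1$, define
\[
\omega_g(M)^2=\theta_g^{-1}\sum_{(i,j)\in g}w_iM_{ij}^2,\qquad
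\Phi(M)=\sum_g\theta_g\,\varphi(\omega_g(M))\ \ge\ \tfrac32\|M\|_w^2 .
\]
Finally, let
\[
[\clip M]_{ij}=M_{ij}\big/\max\{1,\max_{g\ni(i,j)}\omega_g(M)\}.
\]
Then $\omega_g(\clip M)\le1$ for all $g$.

In the next two lemmas, $\cR=p^{-1}\cP_{\Omega'}$ for a mask $\Omega'$ of rate $p\ge800\tau$.

\begin{lemma}\label{l:noise}
Fix $F$. Write $D=\cP_T(\cR-\cI)F=\sum_{kl}D^{kl}$, where
$D^{kl}=(p^{-1}\mathbf 1_{(k,l)\in\Omega'}-1)F_{kl}\cP_TE_{kl}$.
\begin{itemize}
\item[(a)] $\E\|D\|_w^2\le\frac1{50}\|F\|_w^2$ and $\E\,\omega_g(D)^2\le\frac1{50}\sum_{g'}\pi_{gg'}\omega_{g'}(F)^2$. The numbers $\pi_{gg'}\ge0$ do not depend on $F$ and satisfy $\sum_{g'}\pi_{gg'}\le1$.
\item[(b)] If $\omega_g(F)\le1$ for all $g$, then $\omega_g(D^{kl})\le1$ for all $g,k,l$.
\end{itemize}
\end{lemma}
\begin{proof}
By independence and \eqref{ker}, $\E D_{ij}^2\le\frac1{100}\sum_{kl}Q_{ik}Q'_{jl}F_{kl}^2$. This gives (a) for positions, and summing over $j$ gives it for rows. Multiplying by $w_i$, summing over $i$ and using $Qw\le2w$ gives it for columns. A further sum over $j$ gives the bound on $\|D\|_w$.

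In (b) we have $F_{kl}^2\le\tau/a$, so $[D^{kl}]_{ij}^2\le\frac{\tau}{ap^2}[\cP_TE_{kl}]_{ij}^2$. By \eqref{ker}, $\omega_g(D^{kl})^2\le\tau^2/p^2$ for a position. It is at most $8\tau^2/p^2$ for a row because $Q_{ik}\le a$, and for a column because $w_i\le a$.
\end{proof}

\begin{lemma}\label{l:pot}
Fix $W$. Let $F=\clip W$ and $D=\cP_T(\cR-\cI)F$. Then $\E\,\Phi(W-F-D)\le0.9\,\Phi(W)$.
\end{lemma}
\begin{proof}
Write $\omega_g=\omega_g(W)$. Assign each position to one of its three groups with the largest $\omega_g$. Let $\nu_g$ be the fraction of $\omega_g^2$ contributed by the positions assigned to $g$ (zero if $\omega_g=0$). Subtracting $F$ multiplies these entries by $1-1/\max(1,\omega_g)$, and it increases no entry in absolute value. So
\[
\omega_g(W-F)^2\le(1-\nu_g)\omega_g^2+\nu_g(\omega_g-1)_+^2 .
\]
The function $s\mapsto\varphi(\sqrt s)$ is convex and increasing. Also $\varphi((s-1)_+)\le\varphi(s)/e$, because $\varphi'\ge\varphi$. Hence
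\[
\Phi(W-F)\le\Phi(W)-(1-1/e)\sum_g\nu_g\theta_g\varphi(\omega_g).
\]
The function $f(s)=\varphi(s)/s^2$ is increasing, so
\[
\sum_g\nu_g\theta_g\varphi(\omega_g)=\sum_{ij}w_iW_{ij}^2\max_{g\ni(i,j)}f(\omega_g)
\ge\frac13\sum_{ij}w_iW_{ij}^2\sum_{g\ni(i,j)}f(\omega_g)=\frac{\Phi(W)}3 .
\]
Therefore $\Phi(W-F)\le0.8\,\Phi(W)$.

For the noise we use an argument of Pinelis~\cite{Pin}. In Euclidean space the Hessian of $\cosh\|x\|_2$ has norm at most $\cosh\|x\|_2$, and $\cosh\|x+y\|_2\le e^{\|y\|_2}\cosh\|x\|_2$. For a centered $\xi$ with $\|\xi\|_2\le1$, Taylor's formula thus gives
\[
\E\cosh\|x+\xi\|_2\le(1+\E\|\xi\|_2^2)\cosh\|x\|_2 .
\]
By Lemma~\ref{l:noise}(b), we may apply this to the independent terms $-D^{kl}$ in turn, in the Euclidean seminorm $\omega_g$. Put $s_g=\E\,\omega_g(D)^2\le1/50$. We obtain
\[
\E\,\varphi(\omega_g(W-F-D))\le e^{s_g}\cosh\omega_g(W-F)-1\le e^{1/50}\varphi(\omega_g(W-F))+2s_g .
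\]
Finally, $\sum_g2\theta_gs_g=6\,\E\|D\|_w^2\le\frac6{50}\|W\|_w^2\le0.08\,\Phi(W)$, and $0.8e^{1/50}+0.08<0.9$.
\end{proof}

The exact correction uses the matrix Chernoff bounds~\cite[Section~5]{Tr12} in the following form. Let $H$ be a sum of independent positive semidefinite operators of norm at most $L$ on a space of dimension $d$. Suppose $\mu_-I\preceq\E H\preceq\mu_+I$. Then for all $s,t>0$,
\begin{equation}\label{cher}
\begin{aligned}
\Prob(\lambda_{\min}(H)\le t)&\le d\exp\big([st-(1-e^{-s})\mu_-]/L\big),\\
\Prob(\lambda_{\max}(H)\ge t)&\le d\exp\big([(e-1)\mu_+-t]/L\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{l:fin}
Take independent masks of rates $p_1=(1+\varepsilon)u\log n+c_\varepsilon\tau q$ and $p_2=c_\varepsilon\tau q$. With probability at least $1-\eta/2$, they determine a linear map $\cC$ with the following properties. Its values are supported on the union of the masks, $\cP_T\cC=\cP_T$, and
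\[
\|\cP_A(\cI-\cC)E_{ij}\|_F^2\le x_i+\frac a\tau\,y_{ij}
\]
for nonnegative numbers with $\sum_ix_i+\sum_{ij}y_{ij}\le c_\varepsilon r_A^3/\eta$.
\end{lemma}
\begin{proof}
Choose $\delta=\delta(\varepsilon)\in(0,1/2)$ with $(1-\delta)^2-\delta\log(1/\delta)\ge1/(1+\varepsilon)$. Delete from the first mask all rows with $[P_A]_{ii}>r_Au/\delta$. There are at most $\delta/u$ such rows, so their values $[P_0]_{ii}$ sum to at most $\delta$. Let $\cR'$ be $p_1^{-1}$ times the projection onto the remaining mask. We claim that
\[
\cH_1:=\cP_1\cR'\cP_1\succeq\delta\cP_1,\qquad\|\cP_2\cR'\cP_2\|\le3,\qquad\|\cP_A\cR'\cP_A\|\le3r_A/\delta,
\]
each with failure probability at most $\eta/10$.

For the first, use \eqref{cher} with $d=rn$, $L=u/p_1$, $\mu_-=1-\delta$, $t=\delta$ and $s=\log(1/\delta)$. The failure probability is at most $rn\,e^{-p_1/((1+\varepsilon)u)}$. For the other two, use $\mu_+=1$ with $L=av/p_1$ and $L=r_Au/(\delta p_1)$ respectively. The failure probabilities are at most $r_A^2e^{-p_1/(av)}$ and $r_An\,e^{-p_1/u}$. A large $c_\varepsilon$ proves the claim. Condition on a first mask for which it holds.

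Let $\cC_1=\cR'\cH_1^{-1}\cP_1$, with the inverse taken on the range of $\cP_1$. Let $\cJ=\cI-\cC_1$ and $\cK=\cP_2\cJ$. Then $\cP_1\cJ=0$ and $\cK\cP_2=\cP_2$. We also have $\|(\cR')^{1/2}\cH_1^{-1}\cP_1M\|_F^2\le\|\cP_1M\|_F^2/\delta$. With $\Lambda=9/\delta^2$, the claim therefore yields
\begin{equation}\label{JK}
\|\cK M\|_F^2\le\Lambda\|\cP_TM\|_F^2,\qquad\|\cP_A\cJ M\|_F^2\le\Lambda r_A\|\cP_AM\|_F^2 .
\end{equation}
In particular $\|\cK\|_{HS}^2\le\Lambda r_A^2$.

Let $\cR''$ be $p_2^{-1}$ times the projection onto the second mask, and let $\cH_2=\cK\cR''\cK^*$. Its mean is $\cK\cK^*\succeq\cK\cP_2\cK^*=\cP_2$. Its summands have norm at most $\Lambda\tau/p_2$, and it acts in dimension at most $r_A^2$. By \eqref{cher} with $s=\log2$, we have $\cH_2\succeq\frac12\cP_2$ except with probability $\eta/10$. Inverting on the range of $\cP_2$, define
\[
\cC=\cC_1+\cJ\cR''\cK^*\cH_2^{-1}\cK .
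\]
(If $\cP_2=0$, the second term is zero.) This map has the required support. It satisfies $\cP_1\cC=\cP_1$ and $\cP_2\cC=(\cP_2-\cK)+\cK=\cP_2$.

Put $\cD=\cP_A\cJ\cR''\cK^*$, so that $\cP_A(\cI-\cC)=\cP_A\cJ-\cD\cH_2^{-1}\cK$. Averaging over the second mask and using \eqref{JK},
\begin{align*}
\E\|\cD\|_{HS}^2&\le\|\cP_A\cJ\cK^*\|_{HS}^2+p_2^{-1}\sum_{ij}\|\cP_A\cJ E_{ij}\|_F^2\|\cK E_{ij}\|_F^2\\
&\le\Lambda^2r_A^3(1+a/p_2)\le3\Lambda^2r_A^3a/\tau .
\end{align*}
Outside a further event of probability $\eta/10$, we thus have $\|\cD\cH_2^{-1}\cK\|_{HS}^2\le120\Lambda^3r_A^3a/(\tau\eta)$. Take $x_i=2\Lambda r_A[P_A]_{ii}$ and $y_{ij}=(2\tau/a)\|\cD\cH_2^{-1}\cK E_{ij}\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Let $N=\lceil k_\varepsilon q\rceil$, where $k_\varepsilon\ge1$ is fixed below, and let $p=800(N/q)^2\tau$. Take $2N$ independent masks of rate $p$, with rescaled projections $\cR_1,\dots,\cR_{2N}$. Independently, take the two masks of Lemma~\ref{l:fin}. All the rates sum to $(1+\varepsilon)u\log n+O_\varepsilon(\tau q)\le\rho$, so the union of the masks can be coupled to lie inside $\Omega$. Condition on an outcome of the last two masks for which $\cC$ exists.

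\emph{The certificate.} Put $G=qU_0V_0^T/\sqrt\tau$. By \eqref{class}, $\omega_g(G)\le q$ for every $g$. Starting from $W_0=G$, define for $k=1,\dots,2N$
\[
F_k=\begin{cases}\clip W_{k-1},&k\le N,\\ W_{k-1},&k>N,\end{cases}\qquad
M_k=(\cR_k-\cI)F_k,\qquad W_k=W_{k-1}-F_k-\cP_TM_k .
\]
The matrix $Y=\sum_k\cR_kF_k-\cC M_{2N}$ is supported on $\Omega$. Telescoping gives $\sum_kF_k=G-\cP_T\sum_{k<2N}M_k$, and so
\[
Y-G=(\cI-\cP_T)\sum_{k<2N}M_k+(\cI-\cC)M_{2N}.
\]
Hence $\cP_T(Y-G)=0$. Since $\cP_A(\cI-\cP_T)M=P_CM(I-P_V)$, we have
\[
\sqrt p\,\|P_A(Y-G)\|\le\|X_1\|+\|X_2\|_F+\|X_3\|_F,
\]
where
\[
X_1=\sqrt p\sum_{k\le N}P_AM_k,\quad X_2=\sqrt p\sum_{N<k<2N}P_AM_k,\quad X_3=\sqrt p\,\cP_A(\cI-\cC)M_{2N}.
\]

\emph{The term $X_1$.} Reveal the masks in order, one position at a time. Then $X_1$ is a sum of martingale differences. Each is a scalar multiple of some $P_AE_{ij}$, and has norm at most $\sqrt{\tau/p}\le1$. Clipping bounds the two predictable variations by
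\[
\sum_{k\le N}\sum_{ij}[F_k]_{ij}^2P_Ae_ie_i^TP_A\preceq NP_A,\qquad
\sum_{k\le N}\sum_{ij}[F_k]_{ij}^2[P_A]_{ii}e_je_j^T\preceq2NI .
\]
These two sums have equal traces. Thus the symmetric dilation $S$ of $X_1$ has predictable variation $\Gamma\preceq2NI$ with $\tr\Gamma\le2Nr_A$.

For a sum $S$ of symmetric martingale differences of norm at most one, with predictable variation $\Gamma$, one has $\E\tr e^{S-\Gamma}\le\tr I$~\cite{Tr11}. Following Minsker~\cite{Min}, put $h(s)=e^s-1-s\ge0$. Then $\E\tr h(S-\Gamma)\le\E\tr\Gamma$. If $\|X_1\|\ge3N$, then $S-\Gamma$ has an eigenvalue at least $N$. Therefore
\begin{equation}\label{b1}
\Prob(\|X_1\|\ge3N)\le2Nr_A/h(N).
\end{equation}

\emph{The term $X_2$.} We have $\Phi(G)\le3\varphi(q)q^{-2}\|G\|_w^2\le6r_Ae^q$. Lemma~\ref{l:pot} gives $\E\|W_N\|_w^2\le4r_Ae^q(0.9)^N$. For $k>N$ we have $W_k=-\cP_T(\cR_k-\cI)W_{k-1}$, so each further round divides this bound by $50$, by Lemma~\ref{l:noise}(a). The matrices $P_AM_k$ are orthogonal in $L^2$, and $p\,\E\|P_AM_k\|_F^2\le2\E\|W_{k-1}\|_w^2$. Hence
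\begin{equation}\label{b2}
\E\|X_2\|_F^2\le9r_Ae^q(0.9)^N .
\end{equation}

\emph{The term $X_3$.} The triangle inequality in $L^2$ and Lemma~\ref{l:noise}(a) give $(\E\,\omega_g(W_N)^2)^{1/2}\le q+2N\le3N$ for every $g$. Applying Lemma~\ref{l:noise}(a) another $N-1$ times gives $\E\,\omega_g(W_{2N-1})^2\le9N^250^{1-N}$. Given the earlier rounds, the entries of $M_{2N}$ are independent and centered. Using the bounds for rows and positions together with Lemma~\ref{l:fin},
\begin{equation}\label{b3}
\E\|X_3\|_F^2\le\sum_{ij}\Big(x_i+\frac a\tau y_{ij}\Big)\E[W_{2N-1}]_{ij}^2\le9N^250^{1-N}c_\varepsilon r_A^3/\eta .
\end{equation}
The constant here comes from Lemma~\ref{l:fin} and does not depend on $N$.

Both $r_A$ and $1/\eta$ are at most $e^q$. So we can fix $k_\varepsilon$ to make each of \eqref{b1}--\eqref{b3} at most $\eta/10$. By Markov's inequality, with overall probability at least $1-\eta$,
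\[
\|P_A(Y-G)\|\le(3N+2)/\sqrt p<q/\sqrt\tau .
\]

\emph{Optimality.} On this event, $R=\sqrt\tau\,Y/q-U_0V_0^T$ satisfies $\cP_TR=0$ and $\|P_AR\|<1$. Because $\chi=1$, we have $\|AZ\|_*=\|A\|\|Z\|_*$ whenever the columns of $Z$ lie in $V_A$. It thus suffices to show that $\|L_0+\Delta\|_*>\|L_0\|_*$ for every $\Delta\ne0$ with $P_A\Delta=\Delta$ and $\cP_\Omega\Delta=0$.

Put $\Delta'=\Delta-\cP_T\Delta=(I-P_0)\Delta(I-P_V)$. If $\Delta'=0$, then $\|\Delta\|_F^2=\langle\cP_T\cC\Delta,\Delta\rangle=\langle\cC\Delta,\Delta\rangle=0$, a contradiction. So $\Delta'\ne0$. Since $\langle Y,\Delta\rangle=0$, inequality \eqref{sub} gives
\[
\|L_0+\Delta\|_*-\|L_0\|_*\ge\|\Delta'\|_*-\langle P_AR,\Delta'\rangle>0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
\begin{proof}
We adapt the missed-block argument of Cand\`es and Tao~\cite{CT}, with independent signs as in~\cite{Har}. Let the columns of $A=[A_1,A_2]$ be normalized indicators of disjoint subsets of $\{1,\dots,m\}$. Use $r$ sets of size $\lceil1/u\rceil$ for $A_1$, and $r_A-r$ sets of size $\lceil1/a\rceil$ for $A_2$. Then $[P_A]_{ii}\le a$. Let $B_1$ consist of the normalized indicators of $r$ disjoint subsets of $\{1,\dots,n\}$ of size $\lceil1/v\rceil$. Let $B_2$ consist of the unit vectors of the remaining coordinates, of which there are at least $n/2$.

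With $S$ ranging over sign matrices with $r$ columns, consider the two families
\[
L_0=A_1(B_1+tB_2S)^T\qquad\text{and}\qquad L_0=(A_1+tA_2S)B_1^T,
\]
where $t=\sqrt{\min(u,v)/r}$. Each factor has Gram matrix at least $I$, so its leverage scores are at most its squared row norms. Thus all these matrices have rank $r$ and satisfy \eqref{class} and $U_0\subset U_A$.

In either family, each of the $k$ signs affects its own set of $l$ entries, and these sets are disjoint. The first family has $k\ge nr/2$ and $l=\lceil1/u\rceil$. The second has $k\ge rr_A/2$ and $l=\lceil1/a\rceil\lceil1/v\rceil$. So one of them has $k(1-\rho)^l\ge\Psi/4$.

Draw the signs of that family uniformly. The number $H$ of signs with no observed entry is binomial with parameters $k$ and $(1-\rho)^l$. Given the observations, those signs remain uniform. Every estimator therefore succeeds with average probability at most
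\[
\E\,2^{-H}=\big(1-\tfrac12(1-\rho)^l\big)^k\le e^{-\Psi/8}.
\]
Some fixed member of the family has success probability at most this average.
\end{proof}

\end{document}
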